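\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{The maximal weak order of Local Linear approximations for state equations with degenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weak Local Linear approximation replaces a stochastic differential equation, on each time step, by a linear equation in the same state space. The standard ones have order one or two. In this paper, the highest possible order is determined for two classes of equations with degenerate noise. The equations have smooth coefficients of polynomial growth, and their noise intensity is bounded above and below on the variables that it drives. The coefficients of the approximation may be any smooth functions of the current state, with local bounds independent of the stepsize. For hypoelliptic chains, such as randomly forced oscillators, every order is attained unless the noise drives a single variable and its intensity depends on that variable. In that case the maximal order is two. For a scalar equation with nonconstant noise intensity, augmented with the powers $x^2,\ldots,x^d$ of its state, the maximal order is exactly $d+1$. These orders refer to the one-step error. The barriers also hold for the global error, and the constructions converge globally with the same order when the original coefficients are globally Lipschitz.
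\end{abstract}

\section{Introduction}

Linear stochastic equations have closed moment equations, which makes them convenient building blocks for prediction and filtering. The Local Linearization method uses this fact by solving a linear equation on every time step. Its weak orders $\beta=1,2$ were established for additive noise in \cite{CJB}; see also \cite{JC}. Jimenez \cite[Theorem 9]{J} extended them to multiplicative noise, as part of a study of filters built from weak approximations of order $\beta$. It is then natural to ask how large $\beta$ can be for piecewise linear approximations.

Later work gave an implementable scheme of order one for multiplicative noise \cite{JMS} and the asymptotic error distribution for additive noise \cite{FHK}. The high order Local Linearization methods of \cite{HOLL} add a correction to the solution of the linear equation, so they are not piecewise linear. The closest published barriers concern other classes of methods. A single Gaussian step cannot have weak order two for multiplicative noise \cite[Proposition 3.1]{LLMW}, and splitting methods cannot exceed weak order two for general systems \cite{AS}. Neither result covers linear steps with multiplicative noise.

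Degenerate noise occurs twice in \cite{J}. The nonlinear test equations there are oscillators forced only through the velocity. Also, a nonlinear observation function is handled by appending it to the state. In this paper, the question is answered for a class of equations of each kind. Under the regularity conditions of Section 2, and for a bounded noise intensity, the results are as follows.

\begin{enumerate}
\item For hypoelliptic chains there is a dichotomy. If the noise drives a single variable and its intensity depends on that variable, the order two of \cite{J} cannot be improved. In all other cases, every order is attained.
\item For a scalar equation with nonconstant noise intensity, augmented with $x^2,\ldots,x^d$, the maximal order is $d+1$. Each appended power gains exactly one order.
\end{enumerate}

Hence every integer $\beta\geq2$ is the maximal order of some degenerate equation. The barriers are proved both for the one-step and for the global error. Global convergence of the constructions is proved under a global Lipschitz condition.

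The construction for chains treats the coefficients of the linear equation as controls for its cumulants. It perturbs a nontrivial control that returns the higher cumulants to zero, as in Coron's return method \cite{Coron}. That control is assembled from pieces whose scales are selected by a convex function, an idea borrowed from Viro's patchworking \cite{Viro}. The construction for augmented equations combines the Cornish--Fisher expansion \cite{CF} with Hermite expansions. Appending powers of the state is itself the idea of Carleman linearization, used for filtering in \cite{GMP}. Both barriers come from the sign of a fourth cumulant.

Section 2 contains the definitions and the cumulant equations. The two constructions are given in Sections 3 and 4, and the barriers in Section 5. Examples follow in Section 6.

\section{Notations and Preliminaries}

Let $\mathcal P$ be the class of smooth functions that have polynomial growth together with all their derivatives. Consider on $\mathbb R^d$ the equation
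\begin{equation}
dx=f(x)\,dt+\sum_{i=1}^m g_i(x)\,dw^i, \label{sde}
\end{equation}
with coefficients in $\mathcal P$ and nonexplosive solutions. Let $L$ be its generator and $P_t$ its semigroup. For $\varphi\in C_c^\infty$, Dynkin's formula gives, uniformly on $\mathbb R^d$,
\begin{equation}
P_h\varphi=\sum_{j=0}^{J}\frac{h^j}{j!}L^j\varphi+O(h^{J+1}). \label{dynkin}
\end{equation}
The power series $\sum_j h^jL^j\pi(x)/j!$, for monomials $\pi$, are called the \emph{formal moments} of $x(h)$. \emph{Formal cumulants} are obtained from them by the usual formulas. The $k$-th cumulant is denoted by $\kappa_k$, and the coordinate vectors by $\mathbf e_j$. Components of states carry subscripts, and components of coefficients carry superscripts. Throughout, $h\leq1$ and $T>0$ is fixed.

\subsection{Local Linear approximations}

\begin{definition}\label{wll}
A Weak Local Linear (WLL) approximation is a family of Markov operators $Q_h\varphi(x)=E\varphi(y(h))$, where $y(0)=x$ and
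\begin{equation}
dy=(b_0+B_0(y-x))\,dt+\sum_{i=1}^{m'}(b_i+B_i(y-x))\,dw^i,\qquad 0\leq t\leq h. \label{lin}
\end{equation}
Here $m'$ is any fixed integer. The vectors $b_i\in\mathbb R^d$ and the $d\times d$ matrices $B_i$ are functions of $(t,x,h)$, measurable in $(t,x)$ and bounded in $t$. On each ball, for all sufficiently small $h$, they are smooth in $x$, and they and each of their $x$-derivatives are bounded uniformly in $(t,x,h)$.
\end{definition}

\begin{definition}
A WLL approximation has local order $\beta$ if $Q_h\varphi-P_h\varphi=O(h^{\beta+1})$ uniformly on balls, for every $\varphi\in C_c^\infty$. Its global error on a ball $\mathcal U$ is
\[
\mathcal E_h(\varphi,\mathcal U)=\max_{nh\leq T}\ \sup_{x\in\mathcal U}|Q_h^n\varphi(x)-P_{nh}\varphi(x)|.
\]
It has global order $\beta$ if $\mathcal E_h(\varphi,\mathcal U)=O(h^\beta)$ for every ball and every $\varphi\in\mathcal P$.
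\end{definition}

The approximations of \cite[Definition 2]{J} satisfy Definition \ref{wll}. Note that the coefficients are evaluated at the current \emph{state}. The filter of \cite[Definition 6]{J} evaluates them at the predicted \emph{mean}, and is not considered here. The distinction matters. For $dx=(1+\sin^4x)\,dw$ with $x(0)=0$, that filter predicts the variance $t$ for every stepsize, while the true variance is larger. Thus Theorem 10 of \cite{J} does not hold as stated; it is not used below.

For a given integer $\beta\geq1$ and a multi-index $\alpha$, define the moment error
\[
e_\alpha(x,h)=E(y(h)-x)^\alpha-\sum_{j=0}^{\beta+1}\frac{h^j}{j!}\big[L^j(\cdot-x)^\alpha\big](x).
\]

\subsection{Two classes of degenerate equations}

A \emph{chain} (cf.\ \cite{DM}) is an equation for $x=(x^{(1)},\ldots,x^{(r)})$, with $r\geq2$ and $x^{(l)}\in\mathbb R^{n_l}$, of the form
\begin{equation}
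\begin{aligned}
dx^{(1)}&=f^{(1)}(x)\,dt+\sigma(x)\,dw,\\
dx^{(l)}&=f^{(l)}(x^{(l-1)},\ldots,x^{(r)})\,dt,\qquad 2\leq l\leq r.
\end{aligned}\label{chain}
\end{equation}
It is required that $a:=\sigma\sigma^\top\geq cI$ and $J_lJ_l^\top\geq cI$ for some $c>0$, where $J_l=\partial f^{(l)}/\partial x^{(l-1)}$. Let $\ell(j)$ be the number of the block containing the coordinate $x_j$, and put $D_h=\mathrm{diag}(h^{\ell(j)-1})$.

For the second class, take a scalar equation $dx_1=f^1(x_1)dt+\sigma(x_1)dw$ with $a:=\sigma^2\geq c>0$. Its \emph{augmentation of degree} $d\geq2$ is obtained by adding the equations
\begin{equation}
dx_j=\Big(jx_1^{j-1}f^1+\tfrac12j(j-1)x_1^{j-2}a\Big)dt+jx_1^{j-1}\sigma\,dw,\qquad 2\leq j\leq d. \label{aug}
\end{equation}
This is the system formed in \cite[Section 3]{J} for the observation function $(x_1^2,\ldots,x_1^d)$. It conserves the functions $\iota_j(x)=x_j-x_1^j$.

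An equation will be called \emph{of Lipschitz type} if it has globally Lipschitz coefficients, or is the augmentation of a scalar equation with such coefficients.

When $a$ is scalar, primes denote its derivatives in $x_1$. The barriers will hold under the condition
\begin{equation}
2aa''+3(a')^2<0\quad\text{at some point}. \label{N}
\end{equation}
This says that $a^{5/2}$ is not convex in $x_1$. A bounded convex function on the line is constant, so \emph{(\ref{N}) holds whenever $a$ is bounded and $a'\not\equiv0$.}

The next lemma is a version of Milstein's convergence argument \cite[Chapter 2]{MT}.

\begin{lemma}\label{conv}
Let $K\geq1$ be a polynomial. Suppose that coefficients for (\ref{lin}) are given when $hK(x)^4\leq1$, are bounded by $K(x)$, and have the regularity of Definition \ref{wll}. Suppose that, in this region, each $h^{-\beta-1}|e_\alpha|$ is bounded by a polynomial in $x$. After enlarging $K$, use the Euler scheme for the remaining pairs $(x,h)$. The resulting WLL approximation has local order $\beta$. If (\ref{sde}) is of Lipschitz type, it has global order $\beta$.
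\end{lemma}

\begin{proof}
Where the Euler scheme is used, $1<hK(x)^4$, so the bounds on $e_\alpha$ hold there too. Every $L^p$ norm of $y(h)-x$ is at most $\sqrt h$ times a polynomial in $x$. Taylor's formula and (\ref{dynkin}) now give local order $\beta$.

For equations of Lipschitz type and $\varphi\in\mathcal P$, the functions $P_t\varphi$ and their derivatives have polynomial bounds, uniformly for $t\leq T$. For Lipschitz coefficients this is standard \cite[Chapter 2]{MT}, and for (\ref{aug}) it follows from the scalar case by conservation of the $\iota_j$. The same Taylor argument therefore bounds $|(Q_h-P_h)P_t\varphi|$ by $h^{\beta+1}$ times a polynomial. Since
\[
Q_h^n-P_h^n=\sum_{k<n}Q_h^k(Q_h-P_h)P_h^{n-1-k},
\]
it remains to bound the moments of the approximation.

When $hK^4\leq1$, the variable $y(h)-Ey(h)$ is the sum of its first Wiener chaos, which is Gaussian, and an orthogonal remainder with $L^p$ norm at most $C_pK^2h\leq C_p\sqrt h$. Enlarge $K$ so that the mean and the covariance of $y(h)-x$ are within $Kh^2$ of $hf$ and $h\sum_ig_ig_i^\top$. Then, for all $x$,
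\[
|Ey_j(h)-x_j|\leq h(1+|f^j(x)|),\qquad
\|y_j(h)-Ey_j(h)\|_p\leq C_p\sqrt h\Big(1+\sum_i|g_i^j(x)|\Big).
\]
For coefficients of linear growth, the Burkholder and Gronwall inequalities give bounded moments up to time $T$, as for the Euler scheme. For (\ref{aug}), this argument applies to the first component. The other components follow because their coefficients are polynomially bounded functions of the first.
\end{proof}

The order-two approximation of \cite{J} has the same Ito--Taylor coefficients as (\ref{sde}) for multi-indices of length at most two \cite[Lemma 8]{J}. Hence Lemma \ref{conv} applies to it with $\beta=2$.

\subsection{Cumulant equations}

Let $b_i(s)$ and $B_i(s)$ be bounded and measurable on $[0,1]$, and let
\begin{equation}
dZ=\sum_i\big(b_i(t/h)+B_i(t/h)Z\big)\,dw^i,\qquad Z(0)=0. \label{Z}
\end{equation}
Put $\Lambda_k(s,\xi)=h^{1-k}\kappa_k(\xi\cdot Z(sh))/k!$, and let $\Lambda=\sum_{k\geq2}\Lambda_k$ be the corresponding formal series in $\xi$.

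\begin{lemma}\label{cum}
The series $\Lambda$ vanishes at $s=0$ and satisfies
\begin{equation}
\partial_s\Lambda=\frac12\sum_i\big(\xi\cdot(b_i+B_i\nabla\Lambda)\big)^2+\frac h2\sum_i\xi\cdot B_i\nabla^2\Lambda\,B_i^\top\xi. \label{HJ}
\end{equation}
If the coefficients are bounded by $K$ and $hK^2\leq1$, the joint cumulants of order $k$ of $Z(t)$, $t\leq h$, are at most $h^{k-1}$ times a polynomial in $K$.
\end{lemma}

\begin{proof}
By Ito's formula, the formal moment generating function satisfies
\[
\partial_tEe^{\zeta\cdot Z}=\tfrac12\sum_iE\big[(\zeta\cdot(b_i+B_iZ))^2e^{\zeta\cdot Z}\big].
\]
Substituting $\Lambda=h\log Ee^{\xi\cdot Z(sh)/h}$ gives (\ref{HJ}). In degree $k$, this is a linear equation for $\Lambda_k$, with matrix $O(hK^2)$ and a source that is polynomial in the lower degrees. The bound follows by induction.
\end{proof}

Three properties of (\ref{HJ}) will be used. First, it makes sense for every real $h$, including $h=0$, and each $\Lambda_k$ depends smoothly on $h$ and on parameters. Second, it is quadratic in the coefficients, so coefficients given on any finite interval can be rescaled to $[0,1]$ without changing the final value. Third, substitution shows that
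\begin{equation}
\Lambda_k[\mu b,\delta B;h]=\mu^k\delta^{k-2}\,\Lambda_k[b,B;\delta^2h],\qquad \mu,\delta>0. \label{scale}
\end{equation}

For a chain, let $k!\,U_k(t,x,\xi)$ be the $k$-th formal cumulant of $\xi\cdot x(t)$. The counterpart of $\Lambda_k(1,\xi)$ for the vector $D_h^{-1}x(h)$ is
\[
\Lambda_k^*(\xi)=h\,U_k(h,x,h^{-1}D_h^{-1}\xi),\qquad k\geq2.
\]

\begin{lemma}\label{target}
The following statements hold for (\ref{chain}), also when $r=1$.
\begin{enumerate}
\item[(i)] $\Lambda_k^*$ is a power series in $h$ with coefficients in $\mathcal P$. At $h=0$, $\Lambda_2^*\geq c_0|\xi|^2$, with $c_0>0$ independent of $x$.
\item[(ii)] If $n_1=1$ and $a'\equiv0$, the coefficient of $\xi_1^k$ in $\Lambda^*_k$ vanishes at $h=0$ for $k\geq3$.
\item[(iii)] If $n_1=1$, the fourth formal cumulant of $x_1(h)$ is $h^3a(2aa''+3(a')^2)+O(h^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nabla_1$ be the gradient in $x^{(1)}$. Taking logarithms in the backward equation gives, for $k\geq2$,
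\begin{equation}
\partial_tU_k=LU_k+\frac12\sum_{i+j=k}\nabla_1U_i\cdot a\nabla_1U_j,\qquad U_k|_{t=0}=0. \label{U}
\end{equation}
For $k<l$, the function $L^kx^{(l)}$ depends only on $x^{(l-k)},\ldots,x^{(r)}$, and its derivative in $x^{(l-k)}$ is $J_l\cdots J_{l-k+1}$. Therefore
\[
\nabla_1U_1=\sum_l\Big(\frac{t^{l-1}}{(l-1)!}J_2^\top\cdots J_l^\top+O(t^l)\Big)\xi^{(l)}.
\]
Put $\|\alpha\|=\sum_j\ell(j)\alpha_j$. Induction in (\ref{U}) shows that, for $|\alpha|\geq2$, the coefficient of $\xi^\alpha$ is divisible by $t^{\|\alpha\|-1}$. Thus $\Lambda_k^*$ has no negative powers of $h$. At $h=0$,
\[
\Lambda_2^*=\frac12\int_0^1\Big|\sigma^\top\sum_l\frac{s^{l-1}}{(l-1)!}J_2^\top\cdots J_l^\top\xi^{(l)}\Big|^2ds\geq c_0|\xi|^2,
\]
by the assumptions on $a$ and $J_l$ and the linear independence of the powers of $s$.

Now let $n_1=1$ and $\xi=\mathbf e_1$. Then $U_1'=1+O(t)$ and $U_2=ta/2+O(t^2)$. If $a'\equiv0$, then $U_2'=O(t^2)$, and induction gives $U_k=O(t^k)$ for $k\geq3$. This is (ii). In general, (\ref{U}) gives $U_3=t^2aa'/4+O(t^3)$ and
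\[
\partial_tU_4=at^2\big((aa')'/4+(a')^2/8\big)+O(t^3),
\]
which is (iii).
\end{proof}

\section{Order-$\beta$ Local Linear approximations for chains}

The approximation will be $D_hZ$ plus a deterministic shift, with $Z$ as in (\ref{Z}). Its matrices are $D_hB_iD_h^{-1}$. They must stay bounded, so $B_i$ must be block lower triangular in the limit $h\to0$. The task is to produce arbitrary cumulants under this restriction.

Cumulants would add if independent solutions could be summed, but such a sum is not the solution of a linear equation in $\mathbb R^d$. The next lemma provides a substitute: cumulants almost add when several equations are run in succession on well separated scales.

\begin{lemma}\label{add}
Consider (\ref{HJ}) with $h=0$ and one noise. Let $(b^{[n]},B^{[n]})$, $0\leq n\leq S$, be constant coefficients in a bounded set, and let $\Lambda^{[n]}$ be the value at $s=1$ of the corresponding solution started from zero. Apply the coefficients $(\mu_nb^{[n]},\delta_nB^{[n]})$ in succession, each for a unit of time. Put
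\[
\nu_n=\mu_n\delta_n,\qquad \pi_n(k)=\delta_n^{-2}\nu_n^k.
\]
If $\nu_n/\nu_{n-1}\to0$ and $\delta_n/\delta_{n-1}\to0$ for all $n\geq1$, then the final value satisfies, uniformly in the coefficients,
\[
\Lambda_k=\sum_n\pi_n(k)\Lambda_k^{[n]}+o\big(\max_n\pi_n(k)\big),\qquad k\geq2.
\]
\end{lemma}

\begin{proof}
Use induction on the stages; the first stage is (\ref{scale}). During stage $n$, write the solution as $\tilde\Lambda+R$, where $\tilde\Lambda$ is the solution for that stage started from zero. Initially $R_k=O(\omega_k)$, where $\omega_k=\max_{n'<n}\pi_{n'}(k)$. Omitting the index $n$,
\[
\partial_sR=\big(\delta\,\xi\cdot(\mu b+\delta B\nabla\tilde\Lambda)\big)(\xi\cdot B\nabla R)+\tfrac12\delta^2(\xi\cdot B\nabla R)^2.
\]
By (\ref{scale}), the part of degree $j\geq1$ of the first factor is $O(\nu_n^j)$. The term $R_2$ is constant. If $R_j=O(\omega_j)$ throughout the stage for $j<k$, then
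\[
|\partial_sR_k|\leq C\sum_{j=1}^{k-2}\nu_n^j\omega_{k-j}+C\delta_n^2\sum_{j=2}^{k-2}\omega_j\omega_{k-j}.
\]
For $n'\leq n''<n$,
\[
\nu_n^j\pi_{n'}(k-j)=(\nu_n/\nu_{n'})^j\pi_{n'}(k),\qquad
\delta_n^2\pi_{n'}(j)\pi_{n''}(k-j)\leq(\delta_n/\delta_{n''})^2\pi_{n'}(k).
\]
Hence $R_k$ changes by $o(\omega_k)$ during the stage. This completes both inductions.
\end{proof}

Fix $N\geq3$, and let $\mathcal H$ be the space of polynomials in $\xi$ with terms of degrees $3,\ldots,N$. Split it as $\mathcal H=\mathcal H'\oplus\mathcal H''$ in the following way. If $n_1\geq2$, take $\mathcal H''=0$. If $n_1=1$, let $\mathcal H''$ be spanned by the powers of $\xi_1$, and $\mathcal H'$ by the other monomials.

\begin{lemma}\label{steer}
There are bounded coefficients $b(s)$ and $B(s,\theta,h)$ for one noise, polynomial in $\theta\in\mathbb R^{\dim\mathcal H}$ and $h$, with the following properties.
\begin{enumerate}
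\item[(a)] $B^{jk}=0$ if $\ell(k)>\ell(j)$, except that for $n_1=1$ the entry $B^{12}$ is a multiple of $h$.
\item[(b)] The final value of (\ref{HJ}) satisfies $\sum_{k=3}^N\Lambda_k=\Psi'(\theta,h)+h\Psi''(\theta,h)$, where $\Psi'$ and $\Psi''$ are smooth maps into $\mathcal H'$ and $\mathcal H''$.
\item[(c)] The map $\theta\mapsto(\Psi',\Psi'')(\theta,0)$ has a zero at which its Jacobian is invertible.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{One stage.} Take indices $i\neq j$ with $\ell(i)=1$, a vector $v$ with $v_i=1$, and a real parameter $\vartheta$. Set
\begin{equation}
b=v,\qquad BZ=(Z_j-v_jZ_i+\vartheta Z_i)\,\mathbf e_j. \label{stage}
\end{equation}
This matrix satisfies (a), and its first row is zero if $n_1=1$. With $z=v\cdot\xi$, equation (\ref{HJ}) at $h=0$ reads
\[
\partial_s\Lambda=\tfrac12\big(z+\xi_j(\partial_j-v_j\partial_i+\vartheta\partial_i)\Lambda\big)^2.
\]
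Since $(\partial_j-v_j\partial_i)z=0$, its solution started from zero is
\begin{equation}
\Lambda=\tfrac12sz^2+\vartheta\,\xi_j(e^{sz}-1-sz)+O(\vartheta^2\xi_j^2). \label{resp}
\end{equation}
Thus, at $s=1$ and for $k\geq3$,
\begin{equation}
\Lambda_k=\vartheta\,\frac{\xi_j(v\cdot\xi)^{k-1}}{(k-1)!}+O(\vartheta^2). \label{respk}
\end{equation}

The powers $(v\cdot\xi)^{k-1}$ with $v_i=1$ span all forms of degree $k-1$. The index $j$ is arbitrary if $n_1\geq2$, and is any index other than $1$ if $n_1=1$. So $\mathcal H'$ has a basis consisting of forms $\xi_j(v\cdot\xi)^{k-1}$. List this basis with nonincreasing degrees $k_1\geq\cdots\geq k_S$. Let stage $n$ be (\ref{stage}) for the $n$-th form, with parameter $\vartheta_n$.

\emph{The initial stage.} If $n_1\geq2$, stage $0$ has zero coefficients. If $n_1=1$, then $\ell(2)=2$, and stage $0$ is
\[
b=\mathbf e_1,\qquad BZ=(Z_1+Z_2)\big(\mathbf e_2+h\gamma(s)\mathbf e_1\big),\qquad \gamma\in\mathrm{span}(s,\ldots,s^{N-2}).
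\]
At $h=0$ this is (\ref{stage}) with $v=\mathbf e_1$, $j=2$ and $\vartheta=1$. Let $\theta$ consist of the $\vartheta_n$ and, if $n_1=1$, of $\gamma$. Then (a) holds. If $n_1=1$ and $h=0$, all first rows vanish, so $\Lambda(s,\eta\mathbf e_1)$ is quadratic in $\eta$. This proves (b), for any scaling of the stages.

\emph{The scales.} Put $k_0=N+1$. Choose $\lambda_0>\cdots>\lambda_S$ with $|\lambda_n-2k_n|<1$. For large $\rho$, scale the stages as in Lemma \ref{add}, with
\[
\nu_n=\rho^{\lambda_n},\qquad \delta_n^2=\rho^{k_n(\lambda_n-k_n)}.
\]
The exponent $k_n(\lambda_n-k_n)$ lies strictly between $k_n(k_n-1)$ and $k_n(k_n+1)$, so it decreases strictly with $n$. Lemma \ref{add} therefore applies as $\rho\to\infty$. Moreover,
\[
\pi_n(k)=\rho^{\,k^2-(k-k_n)(k+k_n-\lambda_n)}
\]
equals $\rho^{k^2}$ for $k=k_n$, and is $o(\rho^{k^2})$ for every other integer $k$. Hence
\[
\rho^{-k^2}\Psi_k'(\theta,0)\longrightarrow\sum_{n:\,k_n=k}\Lambda_k^{[n]}(\vartheta_n),\qquad 3\leq k\leq N.
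\]
These are polynomials of bounded degree in $(\vartheta_n)$, independent of $\gamma$, so their derivatives converge too. By (\ref{respk}), the limit map has a nondegenerate zero at the origin. Fix $\rho$ so large that $\Psi'(\cdot,0)$ also has a nondegenerate zero in the variables $(\vartheta_n)$. This proves (c) when $n_1\geq2$.

\emph{The powers of $\xi_1$.} Let $n_1=1$. On the axis $\xi=\eta\mathbf e_1$, the stages $n\geq1$ add only multiples of $\eta^2$. During stage $0$, at $h=0$, (\ref{resp}) and (\ref{scale}) give
\[
(\partial_1+\partial_2)\Lambda(s,\eta\mathbf e_1)=(\mu_0/\delta_0)(e^{s\nu_0\eta}-1).
\]
Expanding (\ref{HJ}) on the axis to first order in $h$ shows that $\Psi''(\theta,0)$ is the truncation at degree $N$ of
\[
\mu_0^2\eta^2\int_0^1\gamma(s)(e^{s\nu_0\eta}-1)\,ds.
\]
Its coefficients are nonzero multiples of $\int_0^1\gamma(s)s^{k-2}ds$, for $3\leq k\leq N$. This is an invertible linear function of $\gamma$, independent of the $\vartheta_n$. Taking $\gamma=0$ completes (c).
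\end{proof}

\begin{theorem}\label{all}
Consider a chain with $n_1\geq2$, or with $n_1=1$ and $a'\equiv0$. For every integer $\beta\geq2$ there is a WLL approximation of local order $\beta$, whose coefficients involve only finitely many derivatives of $f$ and $\sigma$ at the current state. If $f$ and $\sigma$ are globally Lipschitz, it has global order $\beta$.
\end{theorem}

\begin{proof}
Let $N=\beta+1$, and let $\tau_k$ be $\Lambda_k^*$ truncated after $h^\beta$. By Lemma \ref{target}, $\sum_{k=3}^N\tau_k=\tau'+h\tau''$, where $\tau'\in\mathcal H'$ and $\tau''\in\mathcal H''$ are polynomials in $h$ with coefficients in $\mathcal P$.

Lemma \ref{steer} and the implicit function theorem give $\varepsilon>0$ and a smooth map $\Theta$ such that
\[
(\Psi',\Psi'')(\Theta(u,h'),h')=u\qquad\text{for }|u|\leq\varepsilon,\ |h'|\leq\varepsilon.
\]
On this compact set, the final quadratic term satisfies $\Lambda_2\leq C|\xi|^2$. Fix $\mu>0$ with $\mu^2C\leq c_0/4$. Then choose a polynomial $\delta=\delta(x)\geq1$ so large that the vector $u$ with components
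\[
u_k=\big(\mu^{-k}\delta^{2-k}\tau_k',\ \mu^{-k}\delta^{-k}\tau_k''\big),\qquad 3\leq k\leq N,
\]
satisfies $|u|\leq\varepsilon$ for all $x$ and $h$. For a large polynomial $K$, the condition $hK(x)^4\leq1$ implies $\delta^2h\leq\varepsilon$ and $\tau_2\geq c_0|\xi|^2/2$.

Use the coefficients $\mu b(s)$ and $\delta B(s,\Theta(u,\delta^2h),\delta^2h)$. By (\ref{scale}), they produce exactly $\tau_3,\ldots,\tau_N$, and the quadratic term $\mu^2\Lambda_2$. Append a last stage with $d$ noises and zero matrices. Its vectors $b_i$ are the columns of the square root of the positive definite Hessian of $\tau_2-\mu^2\Lambda_2$. This stage changes only the quadratic term, which becomes $\tau_2$.

Rescale all the stages to $[0,1]$, let $Z$ solve (\ref{Z}), and set
\[
y(t)=x+\frac th\sum_{j=1}^{\beta}\frac{h^j}{j!}L^jx+D_hZ(t).
\]
This process solves an equation (\ref{lin}). By (a), its matrices $D_hB_iD_h^{-1}$ contain no negative power of $h$. Its coefficients therefore have the regularity of Definition \ref{wll} and are polynomially bounded.

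The cumulants of $y(h)$ of order at most $N$ agree with the formal ones up to $O(h^{\beta+1})$. Those of higher order are $O(h^N)$ on both sides, by Lemmas \ref{cum} and \ref{target}. All constants are polynomially bounded in $x$. Since moments are polynomials in cumulants, Lemma \ref{conv} applies.
\end{proof}

In particular, every chain with additive noise admits every local order. In the Lipschitz case, the predicted mean and variance at the grid times converge with that order as well.

\section{Order-$(d+1)$ Local Linear approximations for augmented equations}

For (\ref{aug}), a linear equation with one noise and a constant matrix is enough. The matrix is chosen to reproduce the first $d+1$ Hermite coefficients of a step.

\begin{theorem}\label{dplus}
The augmentation of degree $d$ of a scalar equation has a WLL approximation of local order $d+1$. If the scalar equation has globally Lipschitz coefficients, this approximation has global order $d+1$.
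\end{theorem}

\begin{proof}
All constants below are polynomially bounded in $x$, and $hK(x)^4\leq1$ for a large polynomial $K$.

The first step is a Cornish--Fisher expansion. Let $N=d+2$ and $p(z)=\sum_{k<N}p_kz^k$. The formal series $V(s,z)=h\log E\exp(\eta\,p(z+w(sh))/h)$ satisfies
\[
\partial_sV=\tfrac12V_z^2+\tfrac h2V_{zz},\qquad V(0,z)=\eta\,p(z).
\]
Hence the scaled cumulants $h^{1-k}\kappa_k(p(w(h)))/k!$, which are the coefficients of $V(1,0)$, are polynomials in $h$ and the $p_j$. At $h=0$, $V(1,0)$ is the critical value of $\eta\,p(z)-z^2/2$, namely
\[
\eta p_0+\tfrac12\eta^2p_1^2+\sum_{k\geq3}\eta^k\big(p_1^{k-1}p_{k-1}+\text{a polynomial in }p_1,\ldots,p_{k-2}\big).
\]
By Lemma \ref{target}, the scaled formal cumulants of $x_1(h)$ are power series in $h$. Equating the first $N$ of them to those of $p(w(h))$ gives a system that is triangular at $h=0$. It can be solved order by order in $h$, dividing only by powers of $\sigma$, with $p_0=x_1+O(h)$ and $p_1=\sigma+O(h)$. Truncate the solution after $h^N$.

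All cumulants of $p(w(h))$ now agree with the formal cumulants of $x_1(h)$ up to $O(h^{d+2})$. Define
\[
X_j(z)=\iota_j(x)+p(z)^j,\qquad 1\leq j\leq d.
\]
Since the $\iota_j$ are conserved, the moments of $X(w(h))$ agree with the formal moments of the augmented equation to the same order.

Let $H_k$ be the $k$-fold iterated Ito integral of $w$ over $[0,h]$. It is a Hermite polynomial of degree $k$ in $w(h)$, and
\[
X(w(h))=\sum_{k\geq0}c_kH_k,\qquad c_k=EX^{(k)}(w(h))=X^{(k)}(0)+O(h).
\]
The $c_k$ are polynomials in $h$ with coefficients in $\mathcal P$. At $h=0$, $c_0=x$, and the chain rule gives
\[
\det(c_1,\ldots,c_d)=\sigma^{d(d+1)/2}\prod_{j=1}^dj!,
\]
which is bounded away from zero. Therefore the relations
\[
Bc_k=c_{k+1},\qquad 1\leq k\leq d,
\]
define a polynomially bounded matrix $B$ with the regularity of Definition \ref{wll}. Set
\[
y(t)=x+\frac th(c_0-x)+Z(t),\qquad dZ=(c_1+BZ)\,dw,\quad Z(0)=0.
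\]

Since $Z(h)=\sum_{k\geq1}B^{k-1}c_1H_k$, the difference $R=y(h)-X(w(h))$ contains only terms $H_k$ with $k\geq d+2$. Its $L^q$ norms are $O(h^{(d+2)/2})$. For a polynomial $\varphi$, it follows that
\[
E\varphi(y(h))-E\varphi(X(w(h)))=E\big[\nabla\varphi(X(w(h)))\cdot R\big]+O(h^{d+2}).
\]
The terms of $\nabla\varphi(X(w(h)))$ of degree at most $d+1$ in $w(h)$ are orthogonal to $R$. The others have $L^2$ norm $O(h^{(d+2)/2})$. So the difference is $O(h^{d+2})$, and Lemma \ref{conv} applies.
\end{proof}

\section{Order barriers}

In this section, limits are taken along an arbitrary sequence $h\to0$. A large one-step error might in principle cancel over many steps. The first lemma shows that its spatial averages cannot.

\begin{lemma}\label{avg}
Let $\mathcal U$ be an open ball, and let $\chi\in C_c^\infty$ equal one near its closure. Put
\[
\Phi=\{L^j(\chi x^\alpha):\ j\leq\beta+1,\ |\alpha|\leq2d\}.
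\]
Suppose that a WLL approximation has $\mathcal E_h(\varphi,\mathcal U)=o(h^\beta)$ for all $\varphi\in\Phi$. Then, for $|\alpha|\leq2d$ and $\psi\in C_c^\infty(\mathcal U)$,
\begin{equation}
\sup_{\mathcal U}|e_\alpha|=o(h^\beta),\qquad \int\psi\,e_\alpha\,dx=o(h^{\beta+1}). \label{nec}
\end{equation}
\end{lemma}

\begin{proof}
It is first shown that, for bounded measurable $W$ and every $q$,
\begin{equation}
\Big|\int\psi\,(Q_h-I)W\,dx\Big|\leq Ch\sup_{\mathcal U}|W|+C_qh^q\sup_{\mathbb R^d}|W|. \label{dual}
\end{equation}
Let $\zeta(x)$ be $y(h)-x$ multiplied by a cutoff that is supported in $\mathcal U$ and equals one near the support of $\psi$. The solution of (\ref{lin}) depends smoothly on the parameter $x$ \cite[Chapter 4]{Ku}. Differentiating the equation shows that every derivative of $\zeta$ has mean $O(h)$ and $L^p$ norms $O(\sqrt h)$. By Sobolev embedding, $\|\zeta\|_{C^2}$ has $L^p$ norms $O(\sqrt h)$ too.

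Outside an event of probability $O(h^q)$ for every $q$, this norm is so small that $x\mapsto x+\zeta(x)$ is a diffeomorphism preserving $\mathcal U$. By a change of variables, it carries $\psi\,dx$ to a measure on $\mathcal U$ with density
\[
\psi-\mathrm{div}(\psi\zeta)+O(\|\zeta\|_{C^2}^2).
\]
Taking expectations gives (\ref{dual}).

Now let $\varphi=\chi x^\alpha$, $e=(Q_h-P_h)\varphi$ and $S_n=\sum_{k<n}Q_h^ke$. Telescoping gives
\[
S_n=(Q_h^n-P_h^n)\varphi-\sum_{k<n}(Q_h^k-P_h^k)(P_h-I)\varphi.
\]
Insert (\ref{dynkin}) with $J=\beta+1$. Uniformly for $n\leq n_h=\lfloor T/h\rfloor$, it follows that $S_n=o(h^\beta)$ on $\mathcal U$ and $S_n=O(1)$ on $\mathbb R^d$. The mean $W=n_h^{-1}\sum_{n<n_h}S_n$ has the same bounds, and
\[
e=(I-Q_h)W+S_{n_h}/n_h.
\]
Hence (\ref{dual}) yields $\int\psi e\,dx=o(h^{\beta+1})$. Also $e=S_1=o(h^\beta)$ on $\mathcal U$.

On $\mathcal U$, removing $\chi$ changes $Q_h\varphi$ by $O(h^q)$ for every $q$. Expanding $(y-x)^\alpha$ by the binomial formula, and absorbing the powers of $x$ into $\psi$, gives (\ref{nec}).
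\end{proof}

For the next two lemmas, let $y$ solve a linear equation on $[0,h]$ with a deterministic initial value and coefficients bounded independently of $h$. Put
\[
Z(t)=E[y(h)\mid\mathcal F_t]-Ey(h),
\]
where $\mathcal F_t$ is the filtration of the noise. This is $y(t)-Ey(t)$ multiplied by the transition matrix of the drift from $t$ to $h$. So $Z$ solves an equation (\ref{Z}), again with bounded coefficients. In terms of those coefficients, define
\[
\bar b=\sum_ib_i^1b_i,\qquad \bar B=\sum_ib_i^1B_i,\qquad q_j(s)=\frac{E[Z_1(sh)^2Z_j(sh)]}{2h^2}.
\]

\begin{lemma}\label{kurt}
If $\mathrm{Var}\,y_j(h)=o(h)$ for all $j\geq2$, then
\[
\frac{\kappa_4(y_1(h))}{24h^3}\geq\sum_{j\geq2}\int_0^1\bar B^{1j}(s)\,q_j(s)\,ds-o(1).
\]
\end{lemma}

\begin{proof}
Write $\Lambda(s,\eta\mathbf e_1)=\sum_k\lambda_k(s)\eta^k$. Then $\nabla\Lambda(s,\eta\mathbf e_1)=\eta p+\eta^2q+\cdots$, where $p=E[Z_1Z]/h$ and $q_1=3\lambda_3$. Equation (\ref{HJ}) gives
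\[
\dot q_1=3(\bar Bp)_1+O(h),\qquad
\dot\lambda_4=(\bar Bq)_1+\tfrac12\sum_i(B_ip)_1^2+O(h).
\]
Since $Z$ is a martingale, $p_1$ is nondecreasing, and $p_j=o(1)$ uniformly for $j\geq2$. Thus $q_1(s)=3\int_0^s\bar B^{11}p_1+o(1)$. With $F(s)=\int_s^1\bar B^{11}$, two integrations by parts give
\[
\int_0^1\bar B^{11}q_1\,ds=3\int_0^1F\bar B^{11}p_1\,ds+o(1)=\frac32\int_0^1F^2\,dp_1+o(1)\geq-o(1).
\]
Integrating the equation for $\lambda_4$ proves the claim.
\end{proof}

A negative fourth cumulant of size $h^3$ must therefore come from the feedback of the other coordinates on the first. For (\ref{aug}), such feedback is available through $x_2$. The next lemma shows that it cannot be used without moving the state off the curve $(z,z^2,\ldots,z^d)$.

\begin{lemma}\label{rigid}
Suppose that $d\geq2$, $y(0)=0$ and
\begin{equation}
E\big(y_j(h)-y_1(h)^j\big)^2=o(h^{d+2}),\qquad 2\leq j\leq d. \label{thin}
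\end{equation}
Then $\kappa_4(y_1(h))\geq-o(h^3)$ along a subsequence.
\end{lemma}

\begin{proof}
By (\ref{thin}), $\|Z_j(t)\|_2\leq\|y_j(h)\|_2=O(h^{j/2})$. Hence Lemma \ref{kurt} applies, and $q_j=o(1)$ for $j\geq3$. It remains to show that $\int_0^1\bar B^{12}q_2\,ds\to0$ along a subsequence.

Let $G(t)=\sum_i\int_0^tb_i^1(t'/h)\,dw^i(t')$, which is Gaussian. Define the series in $\lambda$
\[
\Gamma_s=\exp\Big(\frac{\lambda G(sh)}h-\frac{\lambda^2EG(sh)^2}{2h^2}\Big),\qquad z(s,\lambda)=E[Z(h)\Gamma_s]=E[Z(sh)\Gamma_s].
\]
Ito's formula gives
\begin{equation}
\partial_sz=\lambda(\bar b+\bar Bz),\qquad z(0,\lambda)=0. \label{ode}
\end{equation}
The estimates that follow hold for each coefficient in $\lambda$, uniformly in $s$.

Since $Ey(h)=O(h)$, we have $E[y_j(h)\Gamma_s]=z_j+O(h)$. Next apply Lemma \ref{cum} to the linear system formed by $Z$ and by $G$ stopped at $sh$. A joint cumulant of $i\geq2$ copies of $y_1(h)$ and $k$ copies of $G(sh)/h$ is $O(h^{i-1})$. Under the weight $\Gamma_s$, the variable $y_1(h)$ therefore has mean $z_1+O(h)$, and all its higher cumulants are $O(h)$. Consequently,
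\[
E[y_1(h)^j\Gamma_s]=z_1^j+O(h).
\]
The coefficient of $\lambda^k$ in $\Gamma_s$ has $L^2$ norm $O(h^{-k/2})$. By (\ref{thin}) and the Cauchy--Schwarz inequality, the coefficients of $z_j-z_1^j$ of degree at most $d+2$ tend to zero.

Pass to a subsequence on which $\bar b$ and $\bar B$ converge weak-$*$ in $L^\infty[0,1]$. By (\ref{ode}) and induction on the degree, the coefficients of $z$ converge uniformly. The limits, denoted by the same letters, satisfy (\ref{ode}) and
\[
z_j\equiv z_1^j\pmod{\lambda^{d+3}},\qquad 1\leq j\leq d.
\]
Differentiate the identity for $j=d$ and divide by $\lambda$. For almost every $s$,
\[
\bar b^d+\sum_{l=1}^d\bar B^{dl}z_1^l\equiv d\,z_1^{d-1}\Big(\bar b^1+\sum_{l=1}^d\bar B^{1l}z_1^l\Big)\pmod{\lambda^{d+2}}.
\]
Write $z_1=A(s)\lambda+O(\lambda^2)$. Where $A(s)\neq0$, the series $z_1$ can replace $\lambda$ as the formal variable. The coefficient of $z_1^{d+1}$ is zero on the left and $d\,\bar B^{12}$ on the right. Thus $\bar B^{12}A=0$ almost everywhere.

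Before passing to the limit, $\|Z_1-G\|_4=O(h)$ and $\|Z_2\|_2=O(h)$. So $q_2$ differs by $o(1)$ from $E[G^2Z_2]/(2h^2)$, which is the coefficient of $\lambda^2$ in $z_2$. Hence $q_2\to A^2$ uniformly, and the integrals $\int_0^1\bar B^{12}q_2\,ds$ converge to $\int_0^1\bar B^{12}A^2\,ds=0$.
\end{proof}

\begin{theorem}\label{barrier}
Assume (\ref{N}), and consider either
\begin{enumerate}
\item[(i)] a chain with $n_1=1$, and $\beta=2$; or
\item[(ii)] the augmentation of degree $d\geq2$ of a scalar equation, and $\beta=d+1$.
\end{enumerate}
There are a ball $\mathcal U$ and a finite set $\Phi\subset C_c^\infty$ such that every WLL approximation satisfies
\[
\liminf_{h\to0}\ h^{-\beta}\max_{\varphi\in\Phi}\mathcal E_h(\varphi,\mathcal U)>0.
\]
Moreover, no WLL approximation has local order greater than $\beta$.
\end{theorem}

\begin{proof}
By Lemma \ref{target}(iii), there is a ball $\mathcal U$ on which the fourth formal cumulant of $x_1(h)$ has leading term at most $-ch^3$, with $c>0$. Take $\Phi$ from Lemma \ref{avg}. If either assertion fails, then (\ref{nec}) holds along a sequence. Fix a nonzero $\psi\geq0$ in $C_c^\infty(\mathcal U)$, and write $e_4$ for the error in the fourth moment of $y_1(h)-x_1$.

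A fourth cumulant is the fourth moment plus products of at least two lower moments. Each moment of the increment is $O(h)$, and $\beta\geq2$. The first part of (\ref{nec}) therefore gives, uniformly on $\mathcal U$,
\begin{equation}
\kappa_4(y_1(h))\leq-ch^3+e_4+o(h^3). \label{k4}
\end{equation}

In case (i), the formal variance of $x_j(h)$ is $O(h^3)$ for $j\geq2$. Hence $\mathrm{Var}\,y_j(h)=o(h^2)$, and so $q_j=o(1)$. Lemma \ref{kurt}, applied at arbitrary points $x_h\in\mathcal U$, gives $\inf_{\mathcal U}\kappa_4(y_1(h))\geq-o(h^3)$. By (\ref{k4}), $e_4\geq ch^3/2$ on $\mathcal U$ for small $h$. This contradicts the second part of (\ref{nec}).

In case (ii), put
\[
\Delta(x)=\sum_{j=2}^dE\big(\iota_j(y(h))-\iota_j(x)\big)^2.
\]
The corresponding formal moments vanish, because $L$ annihilates every function of the $\iota_j$. So $\Delta$ is a combination of the $e_\alpha$, $|\alpha|\leq2d$, with polynomial coefficients. By (\ref{nec}), $\int\psi\Delta\,dx=o(h^{d+2})$. Hence there are points $x=x_h\in\mathcal U$ with $\Delta(x)=o(h^{d+2})$. At these points, make the affine change of variables
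\[
\tilde y_j=(-x_1)^j+\sum_{l=1}^j\binom jl(-x_1)^{j-l}\big(y_l-\iota_l(x)\big).
\]
It is bounded together with its inverse, it sends $x$ to $0$, and $\tilde y_1=y_1-x_1$. Furthermore,
\[
\tilde y_j-\tilde y_1^j=\sum_{l=2}^j\binom jl(-x_1)^{j-l}\big(\iota_l(y)-\iota_l(x)\big).
\]
Thus $\tilde y$ satisfies (\ref{thin}), and Lemma \ref{rigid} gives $\kappa_4(y_1(h))\geq-o(h^3)$ along a subsequence. On the other hand, $e_4=o(h^{d+1})=o(h^3)$ on $\mathcal U$. This contradicts (\ref{k4}).
\end{proof}

Since (\ref{N}) holds whenever $a$ is bounded and $a'\not\equiv0$, Theorems \ref{all}, \ref{dplus} and \ref{barrier} and the order-two approximation of \cite{J} combine as follows.

\begin{theorem}
Let $\sigma$ be bounded. The supremum of the local orders of WLL approximations is
\[
\begin{cases}
\infty & \text{for chains with } n_1\geq2, \text{ or with } n_1=1 \text{ and } a'\equiv0,\\
2 & \text{for chains with } n_1=1 \text{ and } a'\not\equiv0,\\
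d+1 & \text{for augmentations of degree } d\geq2 \text{ with } a'\not\equiv0.
\end{cases}
\]
For equations of Lipschitz type, the same values hold for the global order.
\end{theorem}

\section{Examples}

\textbf{Example 1.} The Van der Pol oscillator with random input \cite[Example 3]{J},
\[
dv=\big(-(q^2-1)v-q+0.5\big)dt+0.75\,dw,\qquad dq=v\,dt,
\]
is a chain with additive noise. It has WLL approximations of every local order. Its drift is not globally Lipschitz, so no global rate is asserted for it. The oscillator with random frequency \cite[Example 4]{J} is not covered, because its noise intensity vanishes on a line.

\textbf{Example 2.} Consider the damped pendulum
\[
dv=(-\sin q-v)\,dt+\sigma\,dw,\qquad dq=v\,dt.
\]
For $\sigma=1$ or $\sigma=2+\cos q$, every global order is attained. For $\sigma=2+\cos v$, the maximal global order is two.

\textbf{Example 3.} Let $dx=-x\,dt+(2+\cos x)\,dw$. If $x^2$ is appended to the state, the maximal global order is three. If $x^2$ and $x^3$ are appended, it is four.

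\section{Conclusions}

The maximal weak order of Local Linear approximations was determined for hypoelliptic chains with a bounded noise intensity, and for polynomial augmentations of scalar equations with a bounded nonconstant one. Among these equations, the order two of \cite{J} is optimal exactly for the chains in which the noise drives one variable and depends on it. The other chains have no order barrier, and the augmentation of degree $d$ has its barrier at $d+1$.

The barriers use the bounds in Definition \ref{wll}. They do not cover linear equations whose coefficients grow as $h\to0$, and they concern general test functions rather than the mean and variance alone. The approximation of Theorem \ref{dplus} is explicit. That of Theorem \ref{all} uses widely separated scales, so its constants can be very large, and finding efficient versions of it remains open.

\end{document}
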